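# A Short Convergence Proof for the Internal Perturbation Projection Algorithms for Consistent Extended Split Equality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we give a simpler proof of the strong convergence theorem of Li, Zhou, and Wang for the extended split equality problem in real Hilbert spaces. As in their analysis, the problem has a solution, the iteration is infinite, the self-adaptive stepsizes are bounded away from zero, and the anchor weights tend to zero and have a divergent sum. The proof rests on a lower bound for a sum of two nonnegative terms. It needs no preliminary bound on the iterates, no division into cases, and no auxiliary lemma on real sequences. Furthermore, their two weak convergence theorems follow from the same one-step estimate and Opial's classical argument.

## 1. Introduction

Let $H,H_1,\dots,H_n$ be real Hilbert spaces, let $A_i:H_i\to H$ be bounded linear operators, and let $C_i\subset H_i$ be nonempty closed convex sets. The extended split equality problem (ESEP) of Che et al. [1] is

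$$\text{to find } x_i\in C_i\ (1\le i\le n)\ \text{ with } A_1x_1=\dots=A_nx_n. \tag{1}$$

It contains the split feasibility problem of Censor and Elfving [2] and the split equality problem of Moudafi [3]. For mappings $G_i:H_i\to H_i$, the extended split equality fixed point problem (ESEFPP) is

$$\text{to find } x_i\in \operatorname{Fix}(G_i)\ (1\le i\le n)\ \text{ with } A_1x_1=\dots=A_nx_n. \tag{2}$$

Li et al. [4] built three algorithms on a self-adaptive step $x^k\mapsto u^k$. For problems that have a solution, they proved weak convergence of two of them [4, Theorems 12 and 16]. The remaining one is the Halpern-type [5] scheme

$$x^{k+1}=\alpha_kv+(1-\alpha_k)u^k,\qquad \alpha_k\to0,\quad \sum_k\alpha_k=\infty. \tag{3}$$

They showed that it converges strongly to the solution $z$ of (1) nearest to $v$ [4, Theorem 14]. We regard this as the main theorem, since it has the strongest conclusion and the hardest proof.

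The difficulty is that $\Gamma_k=\|x^k-z\|^2$ need not decrease. The proof in [4] first bounds the iterates. It then treats two cases according to the monotonicity of $\Gamma_k$, using the lemmas of Xu [6] and Maingé [7].

Shorter arguments are known for schemes of the form (3). Khatibzadeh and Mohebbi [8, Theorem 2.3], working in Hadamard spaces, use

$$\Gamma_{k+1}\le(1-\alpha_k)\Gamma_k+\alpha_k\bigl(\|v-z\|^2-(1-\alpha_k)\|u^k-v\|^2\bigr). \tag{4}$$

They bound the iterates and study the subsequences along which $\liminf(\Gamma_{k+1}-\Gamma_k)\ge0$. They conclude by a lemma of Saejung and Yotkaew [9], which contains the case analysis.

Another route retains the decrease $t_k\ge0$ gained in the step $x^k\mapsto u^k$ and divides it by $\alpha_k$. This gives a recursion such as

$$\Gamma_{k+1}\le(1-\alpha_k)\Gamma_k+\alpha_kb_k,\qquad b_k=2\langle v-z,x^{k+1}-z\rangle-(1-\alpha_k)\frac{t_k}{\alpha_k}. \tag{5}$$

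To our knowledge, this device comes from work on split fixed point problems; see Wang and Xu [10] and Yao et al. [11]. In its usual form, one bounds the iterates, proves that $\limsup b_k$ is finite, passes to a subsequence attaining it, compares $x^{k+1}$ with $x^k$, and applies the variational inequality for $z$ and Xu's lemma. Recently, Colao and Foglia [12] used a similar quotient together with Maingé's two cases.

Our observation is that the two devices should be combined. If the quotient from (5) is kept in (4), the recursion is governed by

$$p_k=\|u^k-v\|^2+\frac{t_k}{\alpha_k}. \tag{6}$$

Both terms are nonnegative. An upper bound on $p_k$ along a subsequence therefore confines $u^k$ to a ball about $v$ and also forces its weak cluster points to be solutions. Such a ball must have radius at least $\|v-z\|$. This one observation replaces the boundedness proof and the subsequence analyses described above.

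The other ingredients are classical. We work in a product space, as in Pierra [13] and, for split equality problems, Xu and Cegielski [14]. For weak convergence we use the argument of Opial [15], and we claim no new idea there.

Section 2 establishes the common estimate. Section 3 proves weak and strong convergence for ESEP (1), and Section 4 treats ESEFPP (2). Section 5 records some consequences.

## 2. Preliminaries

Weak convergence is written $\rightharpoonup$. We use only the following textbook facts about Hilbert spaces [16].

- Bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and bounded linear operators preserve weak convergence.
- A nonempty closed convex set $C$ has a unique point $P_Cx$ nearest to $x$, and $\|P_Cx-z\|^2\le\|x-z\|^2-\|x-P_Cx\|^2$ for all $z\in C$.
- For $\alpha\in[0,1]$, expansion of the squares gives

$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2. \tag{7}$$

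**Definition 1.** A self-mapping $T$ of a Hilbert space is *quasinonexpansive* if $\|Tx-z\|\le\|x-z\|$ for all $x$ and all $z\in\operatorname{Fix}(T)$. It is *demiclosed at 0* if $y^k\rightharpoonup y$ and $y^k-Ty^k\to0$ imply $Ty=y$.

We treat two settings together.

- **(P)** For problem (1), put $G_i=P_{C_i}$ and $\kappa=2$.
- **(Q)** For problem (2), assume that each $G_i$ is quasinonexpansive and demiclosed at 0, and put $\kappa=1$.

On the Hilbert space $X=H_1\times\dots\times H_n$, with $\|x\|^2=\sum_i\|x_i\|^2$, define

$$Gx=(G_ix_i)_{i=1}^n,\qquad \omega(x)=\frac1n\sum_{i=1}^nA_ix_i,\qquad Lx=\bigl(A_ix_i-\omega(x)\bigr)_{i=1}^n\in H^n.$$

The solution set is $\Omega=\operatorname{Fix}(G)\cap\ker L$. **Throughout, we assume $\Omega\ne\emptyset$**, as the proofs in [4] do.

In both settings $G$ is demiclosed at 0. In (Q), this holds coordinatewise. In (P), if $y^k\rightharpoonup y$ and $y^k-Gy^k\to0$, then $y$ is the weak limit of the points $Gy^k$ of the closed convex set $\prod_iC_i$, so $Gy=y$.

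The components of $Lx$ sum to zero, so $\langle Lx,Ly\rangle=\sum_i\langle A_ix_i-\omega(x),A_iy_i\rangle$. Hence

$$L^*Lx=\bigl(A_i^*(A_ix_i-\omega(x))\bigr)_{i=1}^n. \tag{8}$$

Put

$$Fx=x-Gx+L^*Lx,\qquad r(x)=\kappa\|x-Gx\|^2+\|Lx\|^2.$$

Fix $\varepsilon>0$ and $\delta\in(0,1)$. All the algorithms below use the step

$$u^k=x^k-\lambda_kFx^k,\qquad\text{where }\ \lambda_k\ge\varepsilon\ \text{ and }\ \lambda_k\|Fx^k\|^2\le\delta\,r(x^k). \tag{9}$$

We write $t_k=(1-\delta)\lambda_kr(x^k)\ge0$.

**Lemma 2.** *In setting (P) or (Q), let $\{x^k\}$, $\{\lambda_k\}$, and $\{u^k\}$ satisfy (9).*

1. *For every $z\in\Omega$, we have $\|u^k-z\|^2\le\|x^k-z\|^2-t_k$.*
2. *Suppose that $t_k\to0$ along a subsequence. Then, along that subsequence, $r(x^k)\to0$, $u^k-x^k\to0$, and every weak cluster point of $x^k$ or $u^k$ lies in $\Omega$.*

*Proof.* (1) In both settings,

$$\|Gx-z\|^2\le\|x-z\|^2-(\kappa-1)\|x-Gx\|^2.$$

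Expanding the left side turns this into $2\langle x-Gx,x-z\rangle\ge\kappa\|x-Gx\|^2$. Also $\langle L^*Lx,x-z\rangle=\|Lx\|^2$, because $Lz=0$. Thus

$$2\langle Fx,x-z\rangle\ge r(x). \tag{10}$$

By (9) and (10),

$$\begin{aligned}\|u^k-z\|^2&=\|x^k-z\|^2-2\lambda_k\langle Fx^k,x^k-z\rangle+\lambda_k^2\|Fx^k\|^2\\&\le\|x^k-z\|^2-\lambda_kr(x^k)+\delta\lambda_kr(x^k).\end{aligned}$$

(2) By (9), both $\varepsilon r(x^k)$ and $\|u^k-x^k\|^2$ are at most $\lambda_kr(x^k)=t_k/(1-\delta)$. This gives the two limits. In particular, $x^k$ and $u^k$ have the same weak cluster points along the subsequence. Any such point $y$ satisfies $Gy=y$ by demiclosedness and $Ly=0$ by the weak continuity of $L$. ∎

The next lemma is needed only for weak convergence.

**Lemma 3.** *In the situation of Lemma 2, suppose that $\|x^{k+1}-z\|\le\|u^k-z\|$ for all $k$ and all $z\in\Omega$. Then $\{x^k\}$ converges weakly to a point of $\Omega$. Moreover, for every $z\in\Omega$,*

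$$r(x^k)\to0,\qquad u^k-x^k\to0,\qquad \|u^k-z\|^2-\|x^{k+1}-z\|^2\to0. \tag{11}$$

*Proof.* For $z\in\Omega$, Lemma 2(1) gives

$$\|x^{k+1}-z\|^2\le\|u^k-z\|^2\le\|x^k-z\|^2-t_k.$$

Hence $\|x^k-z\|^2$ decreases to a limit, $\|u^k-z\|^2$ has the same limit, and $t_k\to0$. By Lemma 2(2), the limits (11) hold and all weak cluster points of the bounded sequence $\{x^k\}$ lie in $\Omega$.

If $y$ and $y'$ are two such points, then

$$2\langle x^k,y-y'\rangle=\|x^k-y'\|^2-\|x^k-y\|^2+\|y\|^2-\|y'\|^2$$

converges. Therefore $\langle y,y-y'\rangle=\langle y',y-y'\rangle$, that is, $y=y'$. ∎

## 3. Iterative Algorithms for ESEP

In this section, the algorithms are taken in setting (P). We write $\omega_k=\omega(x^k)$.

**Algorithm 4** ([4, Algorithm 9]). *Initialization:* choose any $x^1\in X$.

*Iteration step:* compute $u^k$ by (9) and set $x^{k+1}=u^k$. By (8), this means

$$x_i^{k+1}=x_i^k-\lambda_k\bigl(x_i^k-P_{C_i}x_i^k+A_i^*(A_ix_i^k-\omega_k)\bigr),\qquad 1\le i\le n.$$

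**Remark 5.** (a) The stepsize rules (16) and (64) of [4], for (P) and (Q) respectively, read

$$\varepsilon<\lambda_k<\rho_k\frac{r(x^k)}{\|Fx^k\|^2},\qquad 0<\delta_1<\rho_k<\delta_2<1.$$

They imply (9) with $\delta=\delta_2$. Thus our theorems cover every infinite sequence generated by the corresponding algorithms of [4].

(b) Admissible stepsizes can be computed without operator norms. If $r(x^k)=0$, then $Fx^k=0$, and we may take $\lambda_k=1$. Otherwise $Fx^k\ne0$ by (10), and we may take $\lambda_k=\delta r(x^k)/\|Fx^k\|^2$. The Cauchy–Schwarz inequality gives $\|Fx\|^2\le(1+\|L\|^2)r(x)$, so (9) holds with $\varepsilon=\delta/(1+\|L\|^2)$.

(c) The algorithms in [4] stop when $Lx^k=0$. This test does not guarantee a solution: take $H_i=H=\mathbb R$, $A_i=I$, $C_i=[1,2]$, and $x^1=0$. The theorems of [4] must therefore be read, as they are proved there, for infinite sequences. We omit the test, since (9) allows the iteration to continue through such points.

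**Theorem 6** ([4, Theorem 12]). *If ESEP (1) has a solution, then the sequence generated by Algorithm 4 converges weakly to a solution. For each $i$, the quantities $\|x_i^k-P_{C_i}x_i^k\|$, $\|A_ix_i^k-\omega_k\|$, and $\|x_i^{k+1}-x_i^k\|$ tend to zero.*

*Proof.* Apply Lemma 3 with $x^{k+1}=u^k$. ∎

We now turn to the main theorem.

**Algorithm 7** ([4, Algorithm 13]). *Initialization:* choose any $x^1,v\in X$.

*Iteration step:* compute $u^k$ by (9) and set $x^{k+1}=\alpha_kv+(1-\alpha_k)u^k$.

**Theorem 8** ([4, Theorem 14]). *Suppose that ESEP (1) has a solution, $\alpha_k\in(0,1)$, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$. Then the sequence generated by Algorithm 7 converges strongly to $P_\Omega v$. For each $i$, the quantities $\|x_i^k-P_{C_i}x_i^k\|$, $\|A_ix_i^k-\omega_k\|$, and $\|x_i^{k+1}-x_i^k\|$ tend to zero.*

*Proof.* The set $\Omega=(\prod_iC_i)\cap\ker L$ is closed and convex. Put

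$$z=P_\Omega v,\qquad d=\|v-z\|,\qquad \Gamma_k=\|x^k-z\|^2,\qquad p_k=\|u^k-v\|^2+\frac{t_k}{\alpha_k}.$$

By (7) and Lemma 2(1),

$$\begin{aligned}\Gamma_{k+1}&=(1-\alpha_k)\|u^k-z\|^2+\alpha_kd^2-\alpha_k(1-\alpha_k)\|u^k-v\|^2\\&\le(1-\alpha_k)\Gamma_k+\alpha_k\bigl(d^2-(1-\alpha_k)p_k\bigr).\end{aligned} \tag{12}$$

We claim that $\liminf_kp_k\ge d^2$. Otherwise, $p_k\le s^2$ along a subsequence for some $0\le s<d$. Along this subsequence,

$$\|u^k-v\|\le s\qquad\text{and}\qquad t_k\le s^2\alpha_k\to0.$$

By the first inequality, these $u^k$ have a weak cluster point $y$ with $\|y-v\|\le s$. By the second and Lemma 2(2), $y\in\Omega$. This is impossible, since $d$ is the distance from $v$ to $\Omega$.

Let $\eta>0$. By the claim and $\alpha_k\to0$, there is $K$ such that $d^2-(1-\alpha_k)p_k\le\eta$ for all $k\ge K$. For these $k$, inequality (12) gives $\Gamma_{k+1}-\eta\le(1-\alpha_k)(\Gamma_k-\eta)$. Consequently,

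$$\Gamma_{k+1}-\eta\le(\Gamma_K-\eta)\prod_{j=K}^k(1-\alpha_j)\le\Gamma_K\exp\Bigl(-\sum_{j=K}^k\alpha_j\Bigr)\longrightarrow0.$$

Since $\eta$ is arbitrary, $x^k\to z$. The three remaining limits follow from this convergence, the continuity of $P_{C_i}$ and $A_i$, and $z\in\Omega$. ∎

**Remark 9.** The claim in the proof is an instance of the classical argument for penalty methods. Indeed, $p_k$ is the squared distance to $v$ plus a penalty for infeasibility whose weight $1/\alpha_k$ tends to infinity. The claim holds for any sequences satisfying (9), whether or not $x^{k+1}$ is related to $x^k$. This is why no information on the boundedness or monotonicity of $\Gamma_k$ is needed.

## 4. Iterative Algorithm for ESEFPP

In this section, we work in setting (Q).

**Algorithm 10** ([4, Algorithm 15]). *Initialization:* choose any $x^1\in X$ and weights with $0<a<\alpha_k<b<1$.

*Iteration step:* compute $u^k$ by (9) and set $x^{k+1}=\alpha_ku^k+(1-\alpha_k)Gu^k$.

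**Theorem 11** ([4, Theorem 16]). *Suppose that each $G_i$ is quasinonexpansive and demiclosed at 0, and that ESEFPP (2) has a solution. Then the sequence generated by Algorithm 10 converges weakly to a solution. For each $i$, the quantities $\|x_i^k-G_ix_i^k\|$, $\|A_ix_i^k-\omega_k\|$, $\|G_iu_i^k-u_i^k\|$, and $\|x_i^{k+1}-x_i^k\|$ tend to zero.*

*Proof.* For $z\in\Omega$, identity (7) and $\|Gu^k-z\|\le\|u^k-z\|$ give

$$a(1-b)\|Gu^k-u^k\|^2\le\|u^k-z\|^2-\|x^{k+1}-z\|^2.$$

Thus Lemma 3 applies. It yields weak convergence, $r(x^k)\to0$, $u^k-x^k\to0$, and $Gu^k-u^k\to0$. Finally,

$$\|x^{k+1}-x^k\|\le\|Gu^k-u^k\|+\|u^k-x^k\|\to0.\qquad∎$$

## 5. Application

### 5.1. Split Equality Problems

For $n=2$, Theorems 6 and 11 give, under their respective hypotheses, the weak convergence of Algorithms 18 and 19 of [4], read as in Remark 5(c).

### 5.2. A Further Algorithm for ESEP

Algorithm 20 of [4] is Algorithm 10 in setting (P), with the larger stepsize range given by $\kappa=2$. Since Lemma 3 holds in both settings, the proof of Theorem 11 applies unchanged. Its infinite sequences therefore converge weakly to a solution whenever (1) has one.

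### 5.3. Strong Convergence for ESEFPP

**Corollary 12.** *In setting (Q), suppose that $\Omega\ne\emptyset$, $\alpha_k\in(0,1)$, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$. Then the sequence generated by Algorithm 7 converges strongly to $P_\Omega v$.*

*Proof.* We have

$$\operatorname{Fix}(G)=\bigcap_{x\in X}\{z:\|Gx-z\|\le\|x-z\|\}.$$

One inclusion is quasinonexpansiveness, and the other follows by taking $x=z$. Each set on the right is a closed half-space or $X$, so $\Omega$ is closed and convex. The proof that $x^k\to P_\Omega v$ in Theorem 8 used only this fact, (7), and Lemma 2. ∎
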